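# Honest inference for Poisson-INGARCH processes with an unrestricted trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear Poisson autoregressions with an unknown non-negative trend, so that $n$ counts come with $n$ free nuisance parameters. We construct a confidence set for the autoregressive parameters which has the prescribed coverage for every sample size and every trend, deterministic or strictly exogenous. For stable finite-dimensional models such as INGARCH(1,1), and for mean functions which are bounded away from zero and do not collapse abruptly, its diameter is of order at most $n^{-1/2}+r_n$, where $r_n$ measures the roughness of the mean. This gives the rate $n^{-1/2}$ for all increasing power trends, and it is minimax on the classes $\{r_n\le r\}$, $n^{-1/2}\le r\le1$. For smoothly increasing unbounded means, we determine the asymptotic power envelope of the tests that are valid under all trends. In the INARCH(1) model, the envelope for detecting self-excitation corresponds to exactly half the information available when the mean function is known.

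*2010 Mathematics Subject Classification:* Primary 62M10; secondary 62F25, 62G20.

## 1. Introduction

Counts may cluster because each event provokes further events, or because an unobserved environment varies. The problem of separating true from spurious contagion goes back at least to Feller (1943) and Bates and Neyman (1952). It remains a practical concern, since a neglected change in the baseline can make a process look strongly self-exciting; see Filimonov and Sornette (2015).

Integer-valued GARCH (INGARCH) models can accommodate both mechanisms. Doukhan, Leucht and Neumann (2022) studied the Poisson model with intensity
$$\lambda_{t+1}=aY_t+b\lambda_t+Z_t \tag{1.1}$$
and proved that, for $a+b<1$, the counts are absolutely regular however strong a deterministic trend $(Z_t)$ may be. Their statistical application is far more restricted than this theorem. It assumes $b=0$ and a linear trend, and it leaves open how the INGARCH(1,1) dynamics can be estimated when a trend is present.

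We ask what can be learned about $(a,b)$ if $(Z_t)$ is unobserved and nothing is assumed about it. One might expect a negative answer, since a free trend can follow every fluctuation of the data. Indeed, we show that no estimator is uniformly consistent. Nevertheless, there is a confidence set which is valid for all trends and which shrinks at the parametric rate whenever the dynamics are stable and the actual trend happens to be regular. The price of this unrestricted validity is therefore only a constant factor. For tests under smoothly increasing unbounded means, we compute the factor exactly.

Section 2 develops the construction and states the results on confidence sets. Examples follow in Section 3, and Section 4 discusses earlier work and the limits of the method. The power envelope is given in Section 5. The remaining proofs are collected in Section 6.

## 2. Assumptions and main results

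We observe $Y_1,\dots,Y_n$, where, with $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$,
$$Y_t\mid\mathcal F_{t-1}\sim\operatorname{Pois}(\lambda_t),\qquad \lambda_t=z_t+(A_\theta Y)_t,\qquad (A_\theta y)_t=\sum_{j\ge1}\alpha_j(\theta)\,y_{t-j}. \tag{2.1}$$
The coefficients $\alpha_j(\theta)\ge0$ are known functions of $\theta\in\Theta$. The trend $z=(z_t)$ is an arbitrary non-negative sequence. All sequences indexed by time are set to zero for $t\le0$, since an initial condition can be absorbed in $z$. We write $\mathbb P_{\theta,z}$ for the law of the process and
$$m=(I-A_\theta)^{-1}z$$
for its mean function, $m_t=\mathbb E_{\theta,z}Y_t$. A random trend is called strictly exogenous if (2.1) holds conditionally on the whole sequence $z$.

The following heuristic guides the construction. Put $\widehat\alpha_\theta(\omega)=\sum_j\alpha_j(\theta)e^{ij\omega}$. Since the Poisson variance equals the mean, the standardized fluctuations of a stable process have the spectrum $f_\theta=|1-\widehat\alpha_\theta|^{-2}$, with no free scale factor. An irregular trend can add to this spectrum but cannot subtract from it. Moreover, $\int\log f_\theta=0$ for every $\theta$. A false parameter therefore predicts too much variation at some frequency. We need a statistic which detects this and whose null behavior is controlled at every level of the counts.

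Consider a block of times $\tau+1,\dots,\tau+L$ and write $y_{[\tau]}=(y_{\tau+1},\dots,y_{\tau+L})$. Let
$$H^\theta_l=\sum_{s\le\tau}\alpha_{\tau+l-s}(\theta)Y_s\quad(1\le l\le L),\qquad \zeta=z_{[\tau]}+H^\theta .$$
For $\mathcal F_\tau$-measurable complex numbers $c_l$ with $|c_l|\le1$, define recursively
$$w_l=c_l\exp\Big(\sum_{r>l}\alpha_{r-l}(\theta)w_r\Big)-1,\qquad l=L,\dots,1. \tag{2.2}$$
Then $|1+w_l|\le1$. Integrating out $Y_{\tau+L},\dots,Y_{\tau+1}$ in turn by means of $\mathbb E((1+w)^{Y_t}\mid\mathcal F_{t-1})=e^{w\lambda_t}$, we obtain
$$\mathbb E_{\theta,z}\Big(\prod_{l}c_l^{Y_{\tau+l}}\,\Big|\,\mathcal F_\tau\Big)=\exp\langle w,\zeta\rangle, \tag{2.3}$$
where $\langle w,\zeta\rangle=\sum_lw_l\zeta_l$. This is a discrete form of the generating functional of Hawkes and Oakes (1974).

Given a filter $g\in\mathbb R^L$, put $x=g/\sqrt{1+Y_\tau}$ and define, for $l=L,\dots,1$,
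$$\begin{aligned}R_l&=\exp\Big(\sum_{r>l}\alpha_{r-l}(\theta)p_r\Big),& q_l&=\max\{-R_l,\min\{x_l,R_l\}\},\\ \varphi_l&=\arcsin(q_l/R_l),& p_l&=R_l\cos\varphi_l-1 .\end{aligned}$$
Our block statistic is
$$T_\tau(\theta,g)=\cos\Big(\langle\varphi,Y_{[\tau]}\rangle-\langle q,(A_\theta Y)_{[\tau]}\rangle\Big)-\prod_{l=1}^L(\cos\varphi_l)^{Y_{\tau+l}}\ \in[-2,1]. \tag{2.4}$$
The argument of the cosine equals $\langle u,Y_{[\tau]}\rangle-\langle q,H^\theta\rangle$, where $u_l=\varphi_l-\sum_{r>l}\alpha_{r-l}(\theta)q_r$. For $c_l=e^{iu_l}$, the solution of (2.2) is $w=p+iq$. For $c_l=\cos\varphi_l$, it is $w=p$. Thus the product in (2.4) is an unbiased estimator of the modulus of a conditional characteristic function, whatever the trend is. Two applications of (2.3) prove the following identity.

**Proposition 2.1.** *For all $\theta$, $z$ and $g$,*
$$\mathbb E_{\theta,z}\big(T_\tau(\theta,g)\mid\mathcal F_\tau\big)=e^{\langle p,\zeta\rangle}\big(\cos\langle q,z_{[\tau]}\rangle-1\big)\le0 .$$

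For block length $L$, let $N=\lfloor n/L\rfloor-1$. Sums over $\tau$ always run through $L,2L,\dots,NL$. Fix positive weights $\pi_g$ with total mass one on the countable set $\mathcal G=\bigcup_{L\ge1}\mathbb Q^L$. For $\varepsilon\in(0,1)$, define
$$\mathcal C_n=\Big\{\theta\in\Theta:\ \sum_\tau T_\tau(\theta,g)\le3\sqrt{\tfrac N2\log\tfrac1{\varepsilon\pi_g}}\ \text{ for all }g\in\mathcal G\text{ with }N\ge1\Big\}. \tag{2.5}$$
Since $T_\tau\le1$, only finitely many of these constraints can be active for a given $n$. By Proposition 2.1 and the Azuma–Hoeffding inequality, the true parameter violates the constraint for $g$ with probability at most $\varepsilon\pi_g$. Summing over $g$ gives our first result.

**Theorem 2.1.** *For every $n$, every $\theta\in\Theta$ and every non-negative trend $z$, deterministic or strictly exogenous,*
$$\mathbb P_{\theta,z}(\theta\in\mathcal C_n)\ge1-\varepsilon .$$

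No stability or moment condition is involved, so unit roots and explosive coefficients are included. Conditions are needed only to show that $\mathcal C_n$ is small.

**(A1)** $\Theta\subset\mathbb R^d$, and there are $\rho<1$ and $K\ge2$ such that, for all $\theta,\theta'\in\Theta$ and $j\ge1$,
$$\sum_i\alpha_i(\theta)\le\rho,\qquad \alpha_j(\theta)\le K\rho^j,\qquad |\alpha_j(\theta)-\alpha_j(\theta')|\le K\rho^j|\theta-\theta'|,$$
$$\sum_i\big(\alpha_i(\theta)-\alpha_i(\theta')\big)^2\ge|\theta-\theta'|^2/K .$$

**(A2)** The true mean function satisfies $m_t\ge1/K$ and $m_s\le K(1+t-s)^Km_t$ for $1\le s\le t\le n$.

Condition (A2) puts no upper bound on the size or the growth of the mean. With $\Delta m_t=m_t-m_{t-1}$, we define the roughness of order $k\ge1$ by
$$r_{n,k}(m)=\frac1n\sum_{t=1}^n\log(1+\nu_t),\qquad \nu_t=\frac{(\Delta^km_t)^2}{m_t}+\frac{(\Delta m_t)^2}{m_t^2}.$$

**Theorem 2.2.** *Suppose that (A1) holds, and let $k\ge1$ and $\eta\in(0,1)$. There is a constant $C_*$, depending only on $d,K,\rho,k,\varepsilon,\eta$ and $(\pi_g)$, such that*
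$$\mathbb P_{\theta_0,z}\Big(|\theta-\theta_0|\le C_*\big(n^{-1/2}+r_{n,k}(m)\big)\ \text{ for all }\theta\in\mathcal C_n\Big)\ge1-\eta$$
*for all $n$ and all $(\theta_0,z)$ whose mean function satisfies (A2).*

The set $\mathcal C_n$ uses no knowledge of $k$, of the roughness or of the level of the counts. Any of its points is an estimator which attains the stated rate with probability at least $1-\varepsilon-\eta$. The roughness term cannot be improved, even if a bound on it is known.

**Theorem 2.3.** *Suppose that (A1) holds and that $\Theta$ is connected and has more than one point. For each $k\ge1$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $n^{-1/2}\le r\le1$,*
$$\inf_{\widehat\theta}\ \sup\ \mathbb P_{\theta,z}\big(|\widehat\theta-\theta|\ge cr\big)\ge1/3 .$$
*The supremum is over all $(\theta,z)$ whose mean function satisfies (A2) and $r_{n,k}(m)\le r$.*

In particular, no estimator is consistent uniformly over all trends.

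## 3. Examples

### 3.1. Linear Poisson-INGARCH processes

Model (1.1) is of the form (2.1) with
$$\alpha_j=ab^{j-1},\qquad z_t=b^{t-1}\lambda_1+\sum_{s=1}^{t-1}b^{t-1-s}Z_s .$$
The independent non-negative covariates of Doukhan et al. (2022) give a strictly exogenous trend, so Theorem 2.1 applies without observing them.

Since $b$ is not identified at $a=0$, we take $\theta=(a,ab)$, where $a,b\ge0$ and $a+b\le\rho_0<1$. Then $\alpha_j=\theta_1(\theta_2/\theta_1)^{j-1}$. On the convex cone $\{0\le\theta_2\le\rho_0\theta_1\}$, its partial derivatives are $(2-j)b^{j-1}$ and $(j-1)b^{j-2}$. Furthermore, $(\alpha_1,\alpha_2)=\theta$ and $\sum_j\alpha_j\le\rho_0$. Hence (A1) holds for any $\rho\in(\rho_0,1)$, and the case of no self-excitation is included. If $a$ is bounded away from zero, the rates for $\theta$ carry over to $(a,b)$.

For INARCH($p$) models with $\theta=(\alpha_1,\dots,\alpha_p)$ and $\sum_j\alpha_j\le\rho$, condition (A1) is immediate.

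### 3.2. Trends

The same set $\mathcal C_n$ covers all of the following cases.

**Corollary 3.1.** *Suppose that (A1) holds.*

1. *If $m_t=ct^p$ with $c>0$ and $p\ge0$, then $\operatorname{diam}\mathcal C_n=O_{\mathbb P}(n^{-1/2})$.*
2. *If $m$ is non-decreasing and $m_1>0$, then $\operatorname{diam}\mathcal C_n=O_{\mathbb P}(n^{-1/2}+\sqrt{m_n}/n)$.*
3. *If $m$ is bounded away from zero and infinity, then $\operatorname{diam}\mathcal C_n=O_{\mathbb P}(n^{-1/2}+n^{-1}\sum_{t\le n}|\Delta m_t|)$.*

Thus the parametric rate holds for every isotonic mean of at most linear growth, however irregular. The set shrinks to a point for every isotonic mean of subquadratic growth.

## 4. Relation to previous work and possible perspectives

Inference for stationary Poisson autoregressions was developed by Fokianos, Rahbek and Tjøstheim (2009). Debaly, Neumann and Truquet (2023) proved asymptotic normality of a least squares estimator under an explosive covariate, which they assume to be observed. Roy and Karmakar (2020) treat smoothly varying coefficients of count autoregressions. For real-valued series, Hall and Van Keilegom (2003) remove a smooth trend by differencing, and Wei, Xie and Rahnev (2021) constrain the total variation of the background. Our filters with vanishing moments are borrowed from the differencing approach. In those papers, the assumptions on the trend are needed for the validity of the procedure. Here they affect only its precision.

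The closest work is Petrillo (2026), who tests the Cox hypothesis for point processes. In our notation, this is the single hypothesis $\alpha\equiv0$. He combines bounded block scores over a countable family, as we do in (2.5), and obtains finite-sample size control and consistency against fixed stationary ergodic alternatives. Proposition 2.1 provides scores for every autoregressive kernel. It leads to confidence sets, to optimal rates under non-stationary alternatives and to an exact efficiency bound. Jung and Lee (2026) separate excitation from common signals in parametric families by third-order cumulants. The use of the modulus of a characteristic function to identify a noise level is familiar from mixture problems; see Jin and Cai (2007).

Honest confidence sets often cannot adapt to unknown smoothness (Low, 1997). Adaptation is possible here because the noise level is tied to the mean, and this is also the main limitation of the method. We rely on the conditional Poisson law and make no claim for an unknown dispersion parameter. Discrete time matters as well. A stationary Hawkes process with exponential kernel is itself a Cox process (Petrillo, 2026), so a test valid under all Cox laws cannot detect its self-excitation.

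The constants in Theorem 2.2 are not optimized, and we have not studied numerical performance. The diameter of $\mathcal C_n$ at a unit root and the exact power envelope for bounded means remain open.

## 5. Testing for self-excitation under an unrestricted trend

We now quantify the loss caused by leaving the trend unrestricted. A test of $\theta=\vartheta$ is called *honest* if its rejection probability under $\mathbb P_{\vartheta,z}$ is at most $\varepsilon$ for every non-negative $z$.

Let $\vartheta_n\in\Theta$ be the hypothetical parameter and $\theta_n\in\Theta$ the true one. We assume that both converge to some $\theta_*\in\Theta$, that $\sqrt n\,|\vartheta_n-\theta_n|$ is bounded, and that
$$\sqrt n\,\big(\alpha_j(\vartheta_n)-\alpha_j(\theta_n)\big)\to\dot\alpha_j\quad\text{for all }j,\qquad \dot\alpha\ne0 .$$
The true mean function is a fixed sequence with the following properties, which hold for example if $m_t=t^p$ with $p>0$.

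**(A3)** $m$ is non-decreasing, $m_1>0$, $m_t\to\infty$, $m_{t+1}/m_t\to1$, and $r_{n,k}(m)=o(n^{-1/2})$ for some $k$.

Let $\mathbb P_n$ be the law with parameter $\theta_n$ and mean $m$. Its trend $(I-A_{\theta_n})m$ is at least $(1-\rho)m$, so this law is well defined. Put $q_\varepsilon=\Phi^{-1}(1-\varepsilon)$, where $\Phi$ is the standard normal distribution function, and
$$\ell(\omega)=2\operatorname{Re}\frac{\sum_j\dot\alpha_je^{ij\omega}}{1-\widehat\alpha_{\theta_*}(\omega)},\qquad I_+=\frac1{4\pi}\int_{-\pi}^\pi\max\{\ell(\omega),0\}^2\,d\omega .$$

**Theorem 5.1.** *Suppose that (A1) and (A3) hold.*

*(i) For every sequence of honest tests of $\theta=\vartheta_n$,*
$$\limsup_{n\to\infty}\mathbb P_n(\text{rejection})\le\Phi\big(\sqrt{I_+}-q_\varepsilon\big).$$

*(ii) For every $\eta>0$, there is a sequence of honest tests, depending on $m$ only through $k$, such that*
$$\liminf_{n\to\infty}\mathbb P_n(\text{rejection})\ge\Phi\big(\sqrt{I_+}-q_\varepsilon\big)-\eta .$$

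*(iii) If $m$ is known, the optimal limiting power is given by the same formula, with $I_+$ replaced by $(4\pi)^{-1}\int_{-\pi}^\pi\ell^2$.*

The function $\ell$ is the limit of $\sqrt n\log(f_{\vartheta_n}/f_{\theta_n})$. Thus an honest test can retain all the information at the frequencies where the hypothesis predicts too much variation, and it retains none at the others.

**Corollary 5.1.** *In the INARCH(1) model, let (A3) hold and let the true coefficient be $u/\sqrt n$ with $u>0$. The power envelope for honest tests of $a=0$ is $\Phi(u/\sqrt2-q_\varepsilon)$. With known mean function, it is $\Phi(u-q_\varepsilon)$.*

Indeed, here $\ell(\omega)=-2u\cos\omega$. Guarding against every form of exogenous heterogeneity therefore has Pitman efficiency $1/2$.

## 6. Proofs

Constants $c,C$ depend only on $d,k,K,\rho$ unless stated otherwise, and $C_L$ may also depend on $L$. The true parameter is $\theta_0$, and $\delta=|\theta-\theta_0|$. By (A1), $\delta\le C$.

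Let $e_t=Y_t-\lambda_t$, let $(\psi_j)_{j\ge0}$ be the convolution kernel of $(I-A_{\theta_0})^{-1}$, and put $\kappa=(\alpha(\theta_0)-\alpha(\theta))*\psi$. By (A1), there is $\varrho\in(\rho,1)$ such that $\sum_j\alpha_j(\theta)\varrho^{-j}\le(1+\rho)/2$ for all $\theta$. Hence
$$0\le\psi_j\le C\varrho^j,\qquad|\kappa_j|\le C\delta\varrho^j. \tag{6.1}$$
We also have
$$Y-m=\psi*e,\qquad(I-A_\theta)Y=(I-A_\theta)m+e+\kappa*e. \tag{6.2}$$

For the block following $\tau$, we write
$$M=m_\tau,\qquad W_\tau=\frac M{1+Y_\tau},\qquad\Xi_\tau=\frac1{\sqrt M}\sum_{s\le\tau}\varrho^{\tau-s}|e_s|,\qquad D_\tau=\sum_{t\le\tau+L}\varrho^{(\tau+L-t)/2}\nu_t .$$
Within the block, $|m_{t-1}/m_t-1|\le\varrho^{-L/4}\sqrt{D_\tau}$. Thus there is $c_L\in(0,1]$ such that $D_\tau\le c_L$ implies
$$\max_{0\le l\le L}|m_{\tau+l}/M-1|\le C_L\sqrt{D_\tau}\le1/2. \tag{6.3}$$
We call such blocks *regular* and write $\sum'$ for summation over them. Regularity is a non-random property. Since $\sum_{i\ge0}\min\{1,\varrho^{i/2}\nu\}\le C\log(1+\nu)$, we have
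$$\#\{\text{irregular blocks}\}+{\sum_\tau}'D_\tau\le C_L\,n\,r_{n,k}(m). \tag{6.4}$$

**Lemma 6.1.** *Under (A1) and (A2), for every $p\ge1$,*
$$\|e_t\|_p+\|Y_t-m_t\|_p\le C(p)\sqrt{m_t},\qquad\|W_\tau\|_p+\|\Xi_\tau\|_p\le C(p).$$
*Moreover, $\mathbb EW_\tau^{-1}\le1+K$.*

*Proof.* We have $\mathbb Ee_t^2=m_t$. By (6.1), (6.2) and (A2), the asserted bound for $\|e_t\|_p$ implies the bounds for $Y_t-m_t$ and $\Xi_\tau$. It then gives $\|\lambda_t\|_p\le C(p)m_t$ and
$$\mathbb Ee_t^{2p}\le C(p)(1+\mathbb E\lambda_t^p)\le C(p)m_t^p .$$
Induction over $p=2,4,8,\dots$ proves these three bounds. Next, $\mathbb EW_\tau^p\le2^p+M^p\,\mathbb P(Y_\tau<M/2)$, which is bounded by Markov's inequality of order $2p$. Finally, $\mathbb EW_\tau^{-1}=1+1/M$. ∎

For $x\in\mathbb R^L$, let
$$\widetilde x_l=x_l+\sum_{j=1}^{L-l}\kappa_jx_{l+j},\qquad Q(x)=|x|^2-|\widetilde x|^2 .$$
By (6.1), $Q$ is a quadratic form with operator norm at most $C\delta$. Below, $\zeta=z_{[\tau]}+H^{\theta_0}$ and $\mu=\mathbb E(Y_{[\tau]}\mid\mathcal F_\tau)$. Squares of vectors are taken componentwise.

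**Lemma 6.2.** *There is $\sigma_L\in(0,1]$ such that, for $|g|\le2\sigma_L$ and $x=g/\sqrt{1+Y_\tau}$,*
$$\mathbb E\big(T_\tau(\theta,g)\mid\mathcal F_\tau\big)\ge\tfrac12\langle x^2-\widetilde x^2,\mu\rangle-\Psi_0^2-C_L\delta|x|^4(1+|\zeta|)^2,$$
*where $\Psi_0=\big\langle x,\mathbb E\big(((I-A_\theta)Y)_{[\tau]}\mid\mathcal F_\tau\big)\big\rangle$.*

*Proof.* Choose $\sigma_L$ so that $|x_l|\le R_l/2$ for all $(\alpha_1,\dots,\alpha_{L-1})\in[0,1]^{L-1}$. Then $q=x$, and $p,\varphi$ are smooth functions of $x$ and these coefficients. In particular,
$$\varphi_l=x_l+O(|x|^3),\qquad\log\cos\varphi_l=-x_l^2/2+O(|x|^4), \tag{6.5}$$
and the derivatives of the remainders with respect to the coefficients have the same orders. Here $O$-constants may depend on $L$.

Let $A$ and $A_0$ be the restrictions of $A_\theta$ and $A_{\theta_0}$ to the block. Then $\widetilde x=(I-A_0^\top)^{-1}(I-A^\top)x$ and $\mu=(I-A_0)^{-1}\zeta$. Let $w$ and $v$ solve (2.2), with the true kernel $\alpha(\theta_0)$, for $c_l=e^{iu_l}$ and $c_l=\cos\varphi_l$, respectively. By (2.3),
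$$\mathbb E(T_\tau\mid\mathcal F_\tau)=e^{\langle\operatorname{Re}w,\zeta\rangle}\cos\Psi-e^{\langle v,\zeta\rangle},\qquad\Psi=\langle\operatorname{Im}w,\zeta\rangle-\langle x,H^\theta\rangle. \tag{6.6}$$

As functions of $x$, $\operatorname{Re}w$ and $v$ are even and $\operatorname{Im}w$ is odd. Since $u=(I-A^\top)x+O(|x|^3)$, expanding (2.2) gives
$$\operatorname{Im}w=\widetilde x+O(|x|^3),$$
$$\operatorname{Re}w=-\tfrac12(I-A_0^\top)^{-1}\widetilde x^2+O(|x|^4),\qquad v=-\tfrac12(I-A_0^\top)^{-1}x^2+O(|x|^4).$$
If $A=A_0$, then exactly $\operatorname{Im}w=x=\widetilde x$ and $\operatorname{Re}w=v$. By smoothness in the coefficients, the remainders in $\operatorname{Im}w$ and in $\operatorname{Re}w-v$ therefore gain a factor $\delta$. Using $\langle\widetilde x,\zeta\rangle=\langle x,(I-A)\mu\rangle$, we obtain
$$\Psi=\Psi_0+O(\delta|x|^3|\zeta|),\qquad y:=\langle\operatorname{Re}w-v,\zeta\rangle=\tfrac12\langle x^2-\widetilde x^2,\mu\rangle+O(\delta|x|^4|\zeta|).$$
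In particular, $y=O(\delta|x|^2|\zeta|)$. As $\operatorname{Re}w\le0$ and $v\le0$, the expectation in (6.6) is at least
$$-\Psi^2/2+e^{\langle v,\zeta\rangle}(e^y-1)\ge-\Psi^2/2+y-|y|\,|\langle v,\zeta\rangle| .$$
Since $v=O(|x|^2)$, the assertion follows. ∎

Let $\mathcal V_L=\{h\in\mathbb R^L:\sum_lh_ll^i=0\text{ for }0\le i<k\}$.

**Lemma 6.3.** *Assume (A1) and (A2). Let $h\in\mathcal V_L$, $|h|\le2$ and $0<\sigma\le\sigma_L$. On every regular block the following holds.*

*(i) With $W=W_\tau$ and $\Xi=\Xi_\tau$,*
$$\begin{aligned}\mathbb E\big(T_\tau(\theta,\sigma h)\mid\mathcal F_\tau\big)\ge{}&\sigma^2W\Big\{\frac{Q(h)}2-C\delta\|h\|_\infty^2\frac{\Xi}{\sqrt M}-C\delta^2\Big(\frac1L+\|h\|_\infty^2\Xi^2\Big)\Big\}\\&-C_LWD_\tau-C_L\delta\sigma^4W^2(1+\Xi)^2 .\end{aligned}$$

*(ii) There is a random variable $J_\tau$, not depending on $h$ or $\sigma$, with $\mathbb EJ_\tau\le C_L$ and*
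$$|T_\tau(\theta,\sigma h)-T_\tau(\theta',\sigma h)|\le J_\tau|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in\Theta .$$

*Proof.* Since $h$ annihilates polynomials of degree less than $k$, we have $|\langle h,y_{[\tau]}\rangle|\le C_L\max_l|\Delta^ky_{\tau+l}|$. Differencing commutes with convolution. For any kernel with $|\beta_j|\le\varrho^j$, the Cauchy–Schwarz inequality, (A2) and (6.3) therefore give
$$\langle h,(\beta*m)_{[\tau]}\rangle^2\le C_L\sum_{s\le\tau+L}\varrho^{\tau+L-s}m_s\nu_s\le C_LMD_\tau. \tag{6.7}$$

(i) We apply Lemma 6.2 with $x=\sigma h\sqrt{W/M}$. By (6.1) and (6.2), $|\mu_l-m_{\tau+l}|\le C\varrho^l\sqrt M\,\Xi$. Furthermore,
$$\sum_l|h_l^2-\widetilde h_l^2|\le C\delta,\qquad\max_l|h_l^2-\widetilde h_l^2|\le C\delta\|h\|_\infty^2 .$$
Together with (6.3), this yields
$$M^{-1}\langle h^2-\widetilde h^2,\mu\rangle\ge Q(h)-C_L\delta\sqrt{D_\tau}-C\delta\|h\|_\infty^2\Xi/\sqrt M .$$
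The middle term satisfies $C_L\delta\sqrt{D_\tau}\le\delta^2/L+C_LD_\tau$, with a larger $C_L$ on the right.

By (6.2), the conditional mean in $\Psi_0$ has components $((I-A_\theta)m)_{\tau+l}+\sum_{s\le\tau}\kappa_{\tau+l-s}e_s$. Hence (6.1) and (6.7) give
$$\Psi_0^2\le\sigma^2W\big(C_LD_\tau+C\delta^2\|h\|_\infty^2\Xi^2\big).$$
Finally, $0\le\zeta\le\mu$ implies $1+|\zeta|\le C_LM(1+\Xi)$, which bounds the last term in Lemma 6.2.

(ii) We can write
$$T_\tau=\cos\big(\langle\varphi-x,Y_{[\tau]}\rangle+\langle x,((I-A_\theta)Y)_{[\tau]}\rangle\big)-\exp\Big(\sum_lY_{\tau+l}\log\cos\varphi_l\Big). \tag{6.8}$$
By (6.5), (6.7) and (A1), we may take
$$J_\tau=C_L\Big\{\frac{\sum_lY_{\tau+l}}{1+Y_\tau}+\frac{\sqrt{MD_\tau}+\sum_{t\le\tau+L}\varrho^{\tau+L-t}|Y_t-m_t|}{\sqrt{1+Y_\tau}}\Big\}.$$
Its expectation is bounded by Lemma 6.1, (A2) and (6.3). ∎

The next lemma makes the spectral heuristic of Section 2 precise. It is essential that the bound is linear in $\delta$.

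**Lemma 6.4.** *Under (A1), there are $c_1>0$ and $L_0$ with the following property. For each $L\ge L_0$, there is a finite set $\mathcal H_L\subset\mathcal V_L\cap\mathbb Q^L$ of vectors with $|h|\le2$ and $\|h\|_\infty\le C/\sqrt L$ such that, for all $\theta\ne\theta_0$, some $h\in\mathcal H_L$ satisfies $Q(h)\ge c_1\delta$.*

*Proof.* Let $\Lambda=\log(1-\widehat\alpha_\theta)-\log(1-\widehat\alpha_{\theta_0})$, so that $e^\Lambda=1+\widehat\kappa$. This function contains only positive frequencies, and
$$\tfrac12|\widehat\alpha_\theta-\widehat\alpha_{\theta_0}|\le|\Lambda|\le(1-\rho)^{-1}|\widehat\alpha_\theta-\widehat\alpha_{\theta_0}| .$$
By (A1) and Parseval's identity, the even function $b=2\operatorname{Re}\Lambda$ satisfies
$$\int b=0,\qquad\int b^2=2\int|\Lambda|^2\ge c\delta^2,\qquad\|b\|_\infty\le C\delta .$$
Consequently, the integral of its negative part is $\frac12\int|b|\ge c\delta$. For a sufficiently small constant $\omega_0>0$, the interval $[-\omega_0,\omega_0]$ contributes at most half of this lower bound. Hence there is $\omega\in[\omega_0,\pi]$ with
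$$|1+\widehat\kappa(\omega)|^2=e^{b(\omega)}\le1-c_2\delta .$$

Extend $Q$ to complex vectors, so that $Q(f)=Q(\operatorname{Re}f)+Q(\operatorname{Im}f)$. For $f_l=L^{-1/2}e^{il\omega}$, we have $\widetilde f_l=f_l\,(1+\widehat\kappa(\omega)+O(\delta\varrho^{L-l}))$. Therefore $Q(f)\ge c_2\delta-C\delta/L$.

Let $y_l=f_l$ for $1\le l\le L-k$ and $y_l=0$ otherwise, and put $f'=(1-e^{-i\omega})^{-k}\Delta^ky$. The real and imaginary parts of $f'$ lie in $\mathcal V_L$. Also $\|f'\|_\infty\le C/\sqrt L$, and $f'$ agrees with $f$ except in at most $2k$ coordinates. Thus $|f'-f|\le C/\sqrt L$, and $Q(f')\ge c_2\delta/2$ for large $L$.

One of $\operatorname{Re}f'$ and $\operatorname{Im}f'$ then has $Q\ge c_2\delta/4$ and belongs to the compact set
$$\{h\in\mathcal V_L:\ |h|\le3/2,\ \|h\|_\infty\le C/\sqrt L\}.$$
Rational vectors are dense in $\mathcal V_L$, and $Q$ has norm at most $C\delta$. A sufficiently fine finite rational net for this set therefore works for all $\theta,\theta_0$, with $c_1=c_2/8$. ∎

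**Proof of Theorem 2.2.** It suffices to obtain probability $1-4\eta$. Write $r=r_{n,k}(m)$. For $\theta\ne\theta_0$, let $h_\theta\in\mathcal H_L$ be given by Lemma 6.4, and put $F_\tau(\theta)=\mathbb E(T_\tau(\theta,\sigma h_\theta)\mid\mathcal F_\tau)$.

*Step 1: the drift.* By Lemma 6.3(i), for any $w>0$ and on every regular block,
$$F_\tau(\theta)\ge\sigma^2\delta\,(c_1w/2-U_\tau)-C_LW_\tau D_\tau ,$$
where
$$U_\tau=\frac{c_1w}2\mathbf 1(W_\tau<w)+\frac CLW_\tau(1+\Xi_\tau^2)+C_L\sigma^2W_\tau^2(1+\Xi_\tau)^2$$
does not depend on $\theta$. Lemma 6.1 gives $\mathbb EU_\tau\le Cw^2+C/L+C_L\sigma^2$. We choose $w$ small, then $L$ large, and then a rational $\sigma\le\sigma_L$ small, so that $\mathbb EU_\tau\le\eta c_1w/4$.

These choices are now fixed, and $C'$ denotes constants which may depend on them and on $\eta$. We may assume $n\ge4L$, since otherwise the theorem is trivial for large $C_*$. Then $N\ge n/(2L)$. By Markov's inequality and (6.4), with probability at least $1-3\eta$,
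$${\sum_\tau}'U_\tau\le c_1wN/4,\qquad{\sum_\tau}'W_\tau D_\tau\le C'nr,\qquad{\sum_\tau}'J_\tau\le C'N .$$
On this event, with $c_3=\sigma^2c_1w/4$, another use of (6.4) gives
$${\sum_\tau}'F_\tau(\theta)\ge c_3N|\theta-\theta_0|-C'nr\qquad\text{for all }\theta\ne\theta_0. \tag{6.9}$$

*Step 2: the fluctuations.* Let $\delta_i=2^iC_*(n^{-1/2}+r)$ for $i\ge0$. Each shell $\{\theta\in\Theta:\delta_i<|\theta-\theta_0|\le2\delta_i\}$ contains a net of mesh $c_3\delta_i/(4C')$, whose cardinality is bounded independently of $i$, $n$ and $C_*$. For a point $\theta'$ of this net, the Azuma–Hoeffding inequality shows that
$${\sum_\tau}'\big(T_\tau(\theta',\sigma h_{\theta'})-F_\tau(\theta')\big)\ge-c_3N\delta_i/4 \tag{6.10}$$
fails with probability at most $\exp(-c_3^2N\delta_i^2/72)\le\exp(-c_3^24^iC_*^2/(144L))$. For large $C_*$, (6.10) therefore holds at all points of all nets with probability at least $1-\eta$.

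*Step 3: exclusion.* On the intersection of these events, take $\theta$ in the $i$th shell and the nearest net point $\theta'$. We combine Lemma 6.3(ii), (6.9) and (6.10), and use $T_\tau\ge-2$ on the irregular blocks. This gives
$$\sum_\tau T_\tau(\theta,\sigma h_{\theta'})\ge c_3N\delta_i/2-C'nr\ge\frac{c_3C_*}{4L}(\sqrt n+nr)-C'nr .$$
For large $C_*$, this exceeds the threshold in (2.5) for each of the finitely many filters in $\sigma\mathcal H_L\subset\mathcal G$. Hence $\theta\notin\mathcal C_n$. ∎

**Proof of Theorem 2.3.** Let $\delta=c_0r$, with $c_0$ small. By connectedness, there are $\theta_0,\theta_1\in\Theta$ at distance $\delta$. Regard $A_{\theta_i}$ as an $n\times n$ matrix and put
$$\Sigma_i=(I-A_{\theta_i})^{-1}(I-A_{\theta_i}^\top)^{-1}.$$
By (A1), $\Sigma_1-\Sigma_0$ has operator norm at most $C_1\delta$. Let $\Gamma_0$ and $\Gamma_1$ be its positive and negative parts. Then $\Sigma_0+\Gamma_0=\Sigma_1+\Gamma_1$.

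Under hypothesis $i$, draw $\xi\sim\mathcal N(0,\Gamma_i)$ conditioned on the event $|\xi|^2\le20C_1\delta n$, which has probability at least $19/20$. With $M=n^4$, set
$$m_t=M+\sqrt M\,\xi_t,\qquad z=(I-A_{\theta_i})m .$$
For small $c_0$, we have $|m_t-M|\le\sqrt{Mn}$. For large $n$, therefore, (A2) holds and $z_t\ge(1-\rho)M/2$. Moreover, $\nu_t\le CM$ for $t\le k$, and $\nu_t\le C\sum_{j=0}^k\xi_{t-j}^2$ for $t>k$. Hence
$$r_{n,k}(m)\le C(\log n)/n+C\delta\le r ,$$
so both priors are supported on the required class.

Fix $\xi$, and add independent uniform variables on $(-1/2,1/2)$ to the counts. This operation can be undone by rounding. A $\operatorname{Pois}(\lambda)$ variable smoothed in this way is within $C\lambda^{-1/2}$ of $\mathcal N(\lambda,\lambda)$ in total variation; see Ouimet (2021).

We compare the smoothed series $Y^*$ with the law $\mathcal N(m,M\Sigma_i)$. Under the latter, the conditional distribution at time $t$, given past values $y$, is $\mathcal N(m_t+(A_{\theta_i}(y-m))_t,M)$. At $y=Y^*$, its mean differs from $\lambda_t$ by at most $1/2$. Summing the distances between the conditional distributions and using Lemma 6.1, we bound the total variation distance by
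$$C\sum_{t=1}^n\big(M^{-1/2}+\mathbb E|\lambda_t-M|/M\big)\le Cn\sqrt{n/M}\to0 .$$

Without the conditioning of $\xi$, the two Gaussian mixtures coincide, since they have the same mean and the covariance $M(\Sigma_i+\Gamma_i)$. The two mixture laws of the counts are thus within $1/10+o(1)$ in total variation. For any estimator, the probabilities of $\{|\widehat\theta-\theta_i|\ge\delta/2\}$ under the respective mixtures add up to at least $9/10-o(1)$. This proves the claim with $c=c_0/2$. ∎

**Proof of Corollary 3.1.** In each case, (A2) holds for some $K$. In the first case, choose $2k>p+1$. Then $\nu_t=O(t^{p-2k}+t^{-2})$ is summable, so $r_{n,k}=O(1/n)$. In the other cases, take $k=1$ and use $\log(1+\nu)\le\sqrt\nu$. We have $\sqrt{\nu_t}\le C(\sqrt{m_t}-\sqrt{m_{t-1}})$ in the second case and $\sqrt{\nu_t}\le C|\Delta m_t|$ in the third. ∎

**Proof of Theorem 5.1.** Condition (A2) holds after enlarging $K$. We use the preceding notation with $\theta_0=\theta_n$ and $\theta=\vartheta_n$. Constants may now depend on the given sequences.

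We have $-\sqrt n\,\kappa_j\to\dot\kappa_j$, with geometric domination, where $\dot\kappa$ is the convolution of $\dot\alpha$ with the kernel $\psi$ of $\theta_*$. Thus $\ell(\omega)=2\sum_{j\ge1}\dot\kappa_j\cos(j\omega)$. Since $\ell$ is non-zero and has integral zero, $I_+>0$. Let $G$ be the $L\times L$ matrix with entries $\dot\kappa_{|s-t|}$ and zero diagonal, and write $G=G_+-G_-$ for its decomposition into positive and negative parts. Szegő's theorem on the eigenvalue distribution of Toeplitz matrices (Grenander and Szegő, 1958) gives
$$\frac1{2L}\operatorname{tr}G_+^2\to I_+\qquad(L\to\infty). \tag{6.11}$$

Put $X_t=e_t/\sqrt{m_t}$. By Lemma 6.1, the $X_t$ have bounded moments of all orders, and $\lambda_t/m_t\to1$ and $W_t\to1$ in every $L^p$ as $t\to\infty$, uniformly in $n$. The conditional characteristic function of $X_t$ therefore tends to that of $\mathcal N(0,1)$.

Iterating this, for any continuous $f$ of polynomial growth, $\mathbb E(f(X_{t+1},\dots,X_{t+q})\mid\mathcal F_t)$ converges in $L^2$ to the expectation of $f$ under independent standard normal variables. The differences between $f(X_{t+1},\dots,X_{t+q})$ and these conditional expectations have bounded variances and are uncorrelated at lags of at least $q$. Hence averages of $f$ over the blocks converge in probability to the Gaussian expectation. We call this the *averaging property*. We also use the central limit theorem for martingale differences of McLeish (1974): their sum is asymptotically $\mathcal N(0,v)$ if their maximum tends to zero in $L^2$ and the sum of their squares tends to $v$ in probability.

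*(i) and (iii).* Fix $L$ and a positive semidefinite $L\times L$ matrix $\Gamma$. Let the vectors $\xi_{[\tau]}$ be i.i.d., bounded and symmetric, with covariance $\Gamma$, and let $\xi_t=0$ outside the blocks. With $s=n^{-1/4}$, consider the parameter $\vartheta_n$ and the random trend
$$z_t'=((I-A_{\vartheta_n})m)_t+s\sqrt{m_t}\,\xi_t .$$
For large $n$, this trend is non-negative. An honest test has level $\varepsilon$ under the resulting mixture.

Let $B_t=-\sqrt n\,(\kappa*e)_t/\sqrt{m_t}$. This variable is $\mathcal F_{t-1}$-measurable and has bounded moments of all orders. The intensity under the trend $z'$ is $\lambda_t(1+y_t)$, where
$$y_t=(s\xi_t+s^2B_t)\sqrt{m_t}/\lambda_t ,$$
and $\lambda_t\ge(1-\rho)m_t$. Apart from at most $2L$ factors which tend to one in probability, the likelihood ratio of the mixture with respect to $\mathbb P_n$ is the product over the blocks of
$$\Lambda_\tau(s)=\mathbb E_\xi\exp\Big(\sum_{t=\tau+1}^{\tau+L}\big\{e_ty_t+Y_t(\log(1+y_t)-y_t)\big\}\Big).$$

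We expand in $s$ with $B_t$ held fixed. By the symmetry of $\xi$, the function $\Lambda_\tau$ is even. With probability tending to one, $|X_t|$, $|B_t|$ and $Y_t/m_t$ are at most $n^{1/100}$ for all $t\le n$. On that event and for $|s|\le n^{-1/4}$, the exponent is bounded, and its $j$th derivative is $O(n^{j/100})$ for $j\le6$. Hence, uniformly in $\tau$,
$$\Lambda_\tau=1+n^{-1/2}V_\tau+n^{-1}V_\tau'+O(n^{-3/2+6/100}).$$
With $t,t'$ running through the block and $\Gamma$ indexed accordingly,
$$V_\tau=\sum_tX_tB_t\frac{m_t}{\lambda_t}+\frac12\sum_{t,t'}\Gamma_{tt'}X_tX_{t'}\frac{m_tm_{t'}}{\lambda_t\lambda_{t'}}-\frac12\sum_t\Gamma_{tt}\frac{Y_tm_t}{\lambda_t^2}.$$

Both $V_\tau$ and $V'_\tau$ are polynomials in $X_t$, $B_t$, $Y_t/m_t$, $m_t/\lambda_t$ and $m_t^{-1/2}$, so they have bounded moments. Both have conditional mean zero given $\mathcal F_\tau$. Indeed, every non-constant Taylor coefficient of $y\mapsto(1+y)^{Y_t}e^{-\lambda_ty}$ has conditional mean zero given $\mathcal F_{t-1}$, and in each term of the expansion we can condition just before the last such factor. It follows that the log-likelihood ratio equals
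$$n^{-1/2}\sum_\tau V_\tau-\frac1{2n}\sum_\tau V_\tau^2+o_{\mathbb P}(1).$$

As $\tau,n\to\infty$, $V_\tau$ is approximated in every $L^p$ by
$$\frac12\Big(\langle X_{[\tau]},(G+\Gamma)X_{[\tau]}\rangle-\operatorname{tr}\Gamma\Big)+\sum_{t'\le\tau<t\le\tau+L}\dot\kappa_{t-t'}X_{t'}X_t .$$
We truncate the geometrically decaying lags and apply the averaging property. Since $\operatorname{tr}G=0$, this yields
$$\frac1n\sum_\tau V_\tau^2\ \xrightarrow{\ \mathbb P\ }\ I_L:=\frac1L\Big(\frac12\operatorname{tr}(G+\Gamma)^2+\sum_j\min\{j,L\}\dot\kappa_j^2\Big).$$
The log-likelihood ratio thus converges in law to $\mathcal N(-I_L/2,I_L)$. By Le Cam's lemmas and the Neyman–Pearson lemma (van der Vaart, 1998, Chapters 6 and 15), the optimal limiting power for testing the mixture against $\mathbb P_n$ is $\Phi(\sqrt{I_L}-q_\varepsilon)$.

For $\Gamma=G_-$, we have $G+\Gamma=G_+$, and $I_L\to I_+$ by (6.11). This proves (i). For $\Gamma=0$, the mixture is the law with parameter $\vartheta_n$ and mean $m$, and $I_L=\sum_j\dot\kappa_j^2=(4\pi)^{-1}\int\ell^2$. This proves (iii).

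*(ii) The test.* Let $\gamma_i$ be the positive eigenvalues of the compression of $G$ to $\mathcal V_L$, with orthonormal eigenvectors $h_i\in\mathcal V_L$, and put $v_L=\frac12\sum_i\gamma_i^2$. The space $\mathcal V_L$ has codimension $k$, and the norm of $G$ is bounded uniformly in $L$. By eigenvalue interlacing and (6.11), $v_L/L\to I_+$. For $\sigma\le\sigma_L$, define
$$S_\tau=\sigma^{-2}\sum_i\gamma_i\,T_\tau(\vartheta_n,\sigma h_i),\qquad v=v_L\,\sigma^{-4}(1-e^{-\sigma^2})^2 .$$
Fix $q'>q_\varepsilon$ and $\beta>0$. We reject if
$$N^{-1/2}\sum_\tau S_\tau>q'\sqrt v\qquad\text{and}\qquad\Big|N^{-1}\sum_\tau S_\tau^2-v\Big|\le\beta. \tag{6.12}$$

*Level.* The $S_\tau$ are bounded. Under any $\mathbb P_{\vartheta_n,z}$, their conditional means are non-positive by Proposition 2.1. Let $\chi$ be a smooth non-decreasing function which equals $0$ below $q'\sqrt v-2\beta^{1/4}$ and $1$ above $q'\sqrt v-\beta^{1/4}$. With $\mathsf N$ standard normal, put
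$$\phi(x,t)=\mathbb E\,\chi\big(x+\sqrt{v+2\beta-t}\ \mathsf N\big),\qquad t\le v+2\beta .$$
This function has bounded derivatives and satisfies $\phi_x\ge0$ and $\phi_t+\phi_{xx}/2=0$.

We evaluate $\phi$ along the partial sums of $(S_\tau/\sqrt N,S_\tau^2/N)$, stopped when the second coordinate exceeds $v+\beta$. For large $N$, this coordinate stays below $v+2\beta$. By Taylor's formula, each step changes $\phi$ by $\phi_xS_\tau/\sqrt N+O(N^{-3/2})$, where $\phi_x$ is predictable. The expected final value is therefore at most $\phi(0,0)+O(N^{-1/2})$.

On the event (6.12), the final value is at least $\Phi(\beta^{-1/4}/\sqrt3)$. Hence, uniformly in $z$, the rejection probability is at most
$$\frac{1-\Phi\big((q'\sqrt v-2\beta^{1/4})/\sqrt{v+2\beta}\,\big)+O(N^{-1/2})}{\Phi(\beta^{-1/4}/\sqrt3)} .$$
For small fixed $\beta$ and all large $n$, this is less than $\varepsilon$. For the finitely many remaining $n$, we never reject. The tests are then honest for every $n$.

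*Power.* Under $\mathbb P_n$, Lemma 6.3(ii) allows us to replace $\vartheta_n$ by $\theta_n$ in $T_\tau$ on regular blocks, with an $L^1$ error of order $n^{-1/2}$. At $\theta_n$, by (6.2), (6.5) and (6.7), the argument of the cosine in (6.8) is
$$\sigma\langle h_i,X_{[\tau]}\rangle+O\big(\sqrt{W_\tau D_\tau}\big)+o_{\mathbb P}(1)\qquad(\tau\to\infty),$$
and the exponential term tends to $e^{-\sigma^2/2}$. In view of (6.4) and boundedness, $N^{-1}\sum_\tau\mathbb E(S_\tau-S_\tau^*)^2\to0$, where
$$S_\tau^*=\sigma^{-2}\sum_i\gamma_i\big(\cos(\sigma\langle h_i,X_{[\tau]}\rangle)-e^{-\sigma^2/2}\big).$$
For independent standard normal arguments, $S_\tau^*$ has mean zero and variance $v$. The averaging property gives $N^{-1}\sum_\tau S_\tau^2\to v$ and $N^{-1}\sum_\tau\{\mathbb E(S_\tau\mid\mathcal F_\tau)\}^2\to0$ in probability. Consequently,
$$N^{-1/2}\sum_\tau\big(S_\tau-\mathbb E(S_\tau\mid\mathcal F_\tau)\big)\ \xrightarrow{\ d\ }\ \mathcal N(0,v).$$

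It remains to bound the drift. We have $\sqrt n\,Q(h_i)\to\langle h_i,Gh_i\rangle=\gamma_i$. We apply Lemma 6.3(i) with $\delta=O(n^{-1/2})$, $W_\tau\to1$ and $M\to\infty$. By (6.4) and (A3), the irregular blocks and the terms $W_\tau D_\tau$ contribute $o_{\mathbb P}(\sqrt n)$ in total. Therefore
$$N^{-1/2}\sum_\tau\mathbb E(S_\tau\mid\mathcal F_\tau)\ge\frac{v_L-C_L\sigma^2}{\sqrt L}-o_{\mathbb P}(1),$$
where $C_L$ does not depend on $\sigma$. The lower limit of the power is thus at least
$$\Phi\Big(\frac{v_L-C_L\sigma^2}{\sqrt{Lv}}-q'\Big).$$
If we now let $\sigma\to0$, then $L\to\infty$ and $q'\downarrow q_\varepsilon$, this bound tends to $\Phi(\sqrt{I_+}-q_\varepsilon)$. As $m_t\to\infty$, the limiting constant $C_L$ depends on $m$ only through $k$, so the choice of $L,\sigma,q',\beta$ does too. ∎
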